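\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand\Tau{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Translation and Scale Invariant Regret Bound Against General Expert Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the second order regret bound of Gokcesu and Gokcesu for prediction with expert advice against a general class of expert selection strategies. Their algorithm knows nothing about the range of the losses, so the learning rate it holds at the start of a round may be far too large for the losses of that round. The existing analysis deals with this by comparing log-partition functions at consecutive learning rates, in a chain of five lemmas. We show that the comparison is unnecessary. When the two steps of the weight update are composed, the old learning rate cancels from the exponential, and the normalizer that remains is bounded by one use of the arithmetic-geometric mean inequality. A single telescoping sum then gives the bound for arbitrary nonincreasing learning rates. The algorithm and all constants are unchanged, and the adaptively tuned bound follows without the sign condition used in the original proof.
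\end{abstract}

\section{Introduction}\label{sec:intro}
Prediction with expert advice is one of the basic models of online learning, with uses in game theory, coding and sequential estimation \cite{cesabook}. A forecaster repeatedly distributes probability over $M$ experts, whose losses may be chosen by an adversary. It is judged by its regret, which is the excess of its expected cumulative loss over that of a competing strategy. Translating the losses leaves the regret unchanged and rescaling them rescales it, so one would like algorithms and bounds that behave in the same way.

Against a fixed expert, exponential weighting \cite{littlestone1994,vovk1998} gives bounds in terms of the loss range and the horizon, and a finer tuning gives first order bounds \cite{freund1997}. Second order bounds that need no prior knowledge and are stable under translation and scaling were obtained in \cite{cesa2007}. Competing against changing experts calls for a further mechanism, such as weight sharing \cite{herbster1998}. Gokcesu and Gokcesu \cite{gg2020} combined these features in one algorithm, which shares weight through an arbitrary transition network. Their main result is a regret bound for any nonincreasing learning rates \cite[Theorem 1]{gg2020}, together with its adaptively tuned form \cite[Theorem 2]{gg2020}. They later carried the framework over to limited feedback \cite{gg2021,gg2022,gg2023}.

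The difficulty in this result is a mismatch of learning rates. The probabilities of round $t$ are formed with the rate $\eta_{t-1}$, but only the next rate $\eta_t$ is known to be small enough for the losses of that round. The short argument of Chernov and Zhdanov for fixed experts \cite{cz2010,chernov2010} and the analysis of fixed share with varying rates in \cite{cgls2012} assume losses in $[0,1]$, so they do not meet this problem. The recent exact identities of \cite{balsubramani2026} also charge each round at the rate that was played. In \cite{gg2020}, the mismatch is resolved by five lemmas. They bound a log-partition function at the rate $\eta_t$, transfer it to the rate $\eta_{t-1}$, relate the result to total weights at the rates $\eta_{t-1}$ and $\eta_{t-2}$, unroll the weight of the competitor, and assemble the pieces. The later account \cite{gg2023} takes the same route in six lemmas. We know of no other proof.

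Here we prove both theorems from one short lemma. We never form an exponential moment at the rate $\eta_{t-1}$, so there is nothing to transfer. The ratio $r=\eta_t/\eta_{t-1}$ enters the update only as a power of the current probabilities, and by convexity it suffices to check the two extreme cases. At $r=1$, the update is ordinary exponential weighting. At $r=0$, it forgets the past, and we only have to count terms. The two penalties for changing the rate, which are derived separately in \cite[Lemmas 2 and 3]{gg2020}, both come from this count.

The tools themselves are known. The quadratic bound on the exponential is used as in \cite{cesa2007,gg2020}. Keeping one term of the sharing sum is the usual step from \cite{herbster1998}, and following the normalized weight of the competitor is the method of \cite{cgls2012}, whose time-varying fixed share update has the composed form that we use. Wintenberger \cite{wintenberger2017} linearizes a power given by a ratio of learning rates with the same mean inequality as ours, and a related device is \cite[Lemma 13]{gsv2014}. The final tuning follows \cite{auer2002,gg2020}. What we add is the application of the mean inequality to the whole normalizer, loss factor included, at a scale that also pays for the unknown range.

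Section \ref{sec:problem} sets up the problem, and Section \ref{sec:method} recalls the algorithm and writes its update in one step. Section \ref{sec:regret} states the lemma and the regret bounds. Section \ref{sec:example} treats an example and Section \ref{sec:conc} concludes. The proofs, which rely on no cited result, are in the appendices.

\section{Problem Description}\label{sec:problem}
In each round $t=1,\ldots,T$, the forecaster announces a probability vector $p_t=[p_{t,1},\ldots,p_{t,M}]$ and draws an expert from it. The real losses $l_{t,1},\ldots,l_{t,M}$ are then revealed. The expected regret against a strategy $[s_1,\ldots,s_T]$, where $s_t\in\{1,\ldots,M\}$, is
\begin{align}
\sum_{t=1}^T\Big(\sum_{m=1}^M p_{t,m}l_{t,m}-l_{t,s_t}\Big).\label{eq:regret}
\end{align}
The algorithm is driven by real performance values $\phi_{t,m}$, which may depend on $p_t$. We bound \eqref{eq:regret} with $\phi$ in place of $l$, for every realized sequence. This bounds the regret itself whenever $\phi_{t,m}=l_{t,m}-\mu_t$ for some numbers $\mu_t$.

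\section{Methodology}\label{sec:method}
The algorithm of \cite{gg2020} groups the strategies at time $t$ into a finite set $\Omega_t$ of equivalence classes. A class $\lambda\in\Omega_t$ selects the expert $\lambda(1)$, and we write $\phi_t(\lambda)$ for $\phi_{t,\lambda(1)}$. For each $\lambda\in\Omega_t$, the transition weights $\Tau(\cdot|\lambda)$ form a probability vector on $\Omega_{t+1}$, which may depend on $t$. There is a single initial class, $\Omega_0=\{\lambda_0\}$.

Given positive learning rates $\eta_0,\eta_1,\ldots$, the weights start at $w_1(\lambda)=\Tau(\lambda|\lambda_0)$ and evolve by
\begin{align}
z_t(\lambda)&=w_t(\lambda)e^{-\eta_{t-1}\phi_t(\lambda)},\label{eq:z}\\
w_{t+1}(\lambda')&=\sum_{\lambda\in\Omega_t}\Tau(\lambda'|\lambda)\,z_t(\lambda)^{r_t},\quad r_t\triangleq\frac{\eta_t}{\eta_{t-1}}.\label{eq:w}
\end{align}
The class and expert probabilities are
\begin{align}
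q_t(\lambda)=\frac{w_t(\lambda)}{\sum_{\nu\in\Omega_t}w_t(\nu)},\qquad
p_{t,m}=\sum_{\lambda:\,\lambda(1)=m}q_t(\lambda).\label{eq:p}
\end{align}

We work with $q_t$ alone. Since $z_t^{r_t}=w_t^{r_t}e^{-\eta_t\phi_t}$ and the transitions preserve total weight,
\begin{align}
q_{t+1}(\lambda')=\frac{\sum_{\lambda\in\Omega_t}\Tau(\lambda'|\lambda)\,q_t(\lambda)^{r_t}g_t(\lambda)}{\sum_{\lambda\in\Omega_t}q_t(\lambda)^{r_t}g_t(\lambda)},\label{eq:q}
\end{align}
where $g_t$ is any positive constant multiple of the function $e^{-\eta_t\phi_t}$.

\section{Regret Analysis}\label{sec:regret}
We first collect the notation, then bound the denominator of \eqref{eq:q}, and then deduce the regret bounds.

\subsection{Notation and Definitions}
\begin{enumerate}
\item $c\triangleq e-2$, and all logarithms are natural.
\item $\bar\phi_t\triangleq\sum_m p_{t,m}\phi_{t,m}$ and $v_t\triangleq\sum_m p_{t,m}\phi_{t,m}^2$. By \eqref{eq:p}, these are also the first two moments of $\phi_t$ under $q_t$.
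\item $d_t\triangleq\max_m\phi_{t,m}-\min_m\phi_{t,m}$.
\item $V_t\triangleq\sum_{s\leq t}v_s$ and $D_t\triangleq\max_{s\leq t}d_s$, with $V_0=0$.
\item $\delta_t\triangleq1/\eta_t-1/\eta_{t-1}=(1-r_t)/\eta_t$.
\item $N\triangleq\max_{1\leq t\leq T}|\Omega_{t-1}|$.
\item $\Lambda_T=(\lambda_1,\ldots,\lambda_T)$, with $\lambda_t\in\Omega_t$, is an arbitrary competitor, and $\Tau(\Lambda_T)\triangleq\prod_{t=1}^T\Tau(\lambda_t|\lambda_{t-1})$. We take $\Tau(\Lambda_T)>0$, since the bounds are otherwise infinite.
\item $W(\Lambda_T)\triangleq1+\log N-\log\Tau(\Lambda_T)$.
\item $R_T\triangleq\sum_{t=1}^T\big(\bar\phi_t-\phi_t(\lambda_t)\big)$.
\end{enumerate}

\subsection{A Useful Lemma}
We choose the free multiple in \eqref{eq:q} so that $\eta_t^{-1}\log g_t$ is the regret of the round less its second order cost:
\begin{align}
g_t(\lambda)\triangleq\exp\Big(\eta_t\big(\bar\phi_t-\phi_t(\lambda)\big)-c\eta_t^2v_t\Big).\label{eq:g}
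\end{align}

\begin{lemma}\label{lem:main}
Suppose that $\eta_t\leq\eta_{t-1}$ and that $-\eta_t\phi_{t,m}\leq1$ for all $m$. Then, for every nonempty $A\subseteq\Omega_t$,
\begin{align*}
\sum_{\lambda\in A}q_t(\lambda)^{r_t}g_t(\lambda)\leq\big(|A|e^{\eta_td_t}\big)^{1-r_t}.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:lemma}.
\end{proof}

\subsection{Performance Results}
Following \eqref{eq:q} along the competitor and applying Lemma \ref{lem:main} in each round gives the general bound.

\begin{theorem}[{\cite[Theorem 1]{gg2020}}]\label{thm:general}
Suppose that $\eta_0\geq\eta_1\geq\cdots\geq\eta_T>0$ and that $-\eta_t\phi_{t,m}\leq1$ for all $t,m$. Then the algorithm \eqref{eq:z}--\eqref{eq:p} satisfies
\begin{align*}
R_T\leq{}&(e-2)\sum_{t=1}^T\eta_tv_t+\frac{\log N-\log\Tau(\Lambda_T)}{\eta_{T-1}}\\
&+\sum_{t=1}^T\Big(1-\frac{\eta_t}{\eta_{t-1}}\Big)d_t.
\end{align*}
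\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

For a parameter $\gamma>0$, the adaptive learning rates of \cite{gg2020} are
\begin{align}
\eta_t=\frac{\gamma}{\sqrt{V_t+\gamma^2D_t^2}}\quad(t\geq1),\qquad\eta_0=\eta_1.\label{eq:eta}
\end{align}
The denominator vanishes only while all performance values so far are zero. To such initial rounds we assign the first well-defined rate, on which their updates do not depend. If all $T$ rounds are of this kind, then $R_T=0$ and there is nothing to prove.

\begin{theorem}[{\cite[Theorem 2]{gg2020}}]\label{thm:tuned}
With the learning rates \eqref{eq:eta} and arbitrary real $\phi_{t,m}$, the algorithm satisfies
\begin{align*}
R_T\leq\frac{W(\Lambda_T)}{\gamma}\sqrt{V_T+\gamma^2D_T^2}+2(e-2)\gamma\sqrt{V_T}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:tuned}.
\end{proof}

\begin{remark}
The original proof of Theorem \ref{thm:tuned} assumes $\max_m\phi_{t,m}\geq0$ in every round \cite[Remark 1]{gg2020}. We do not need this condition.
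\end{remark}

The translation and scale invariant bounds now follow as they do in \cite[Corollaries 1--3]{gg2020}.

\begin{corollary}\label{cor:tuned}
If $W(\Lambda_T)\leq W_T$ and $\gamma=\sqrt{W_T/(2c)}$ in \eqref{eq:eta}, then
\begin{align*}
R_T\leq W_TD_T+2.4\sqrt{W_TV_T}.
\end{align*}
If moreover $\phi_{t,m}=l_{t,m}-\sum_{k}p_{t,k}l_{t,k}$, then $R_T$ is the regret \eqref{eq:regret} against $s_t=\lambda_t(1)$, $V_T$ is the sum of the loss variances under $p_t$, and
\begin{align*}
R_T\leq W_TD_T+1.2\Big(W_T\sum_{t=1}^Td_t^2\Big)^{1/2}.
\end{align*}
\end{corollary}
\begin{proof}
In Theorem \ref{thm:tuned}, use $\sqrt{V_T+\gamma^2D_T^2}\leq\sqrt{V_T}+\gamma D_T$ and $2\sqrt{2c}\leq2.4$. For the second claim, the variance in round $t$ is at most the second moment about the midpoint of the range, which is at most $d_t^2/4$.
\end{proof}

\section{Example Application}\label{sec:example}
We revisit the moving strategies of \cite[Section V]{gg2020}. The experts are the residues modulo $M$, and a strategy advances by a fixed residue $\sigma$ in each round. There are $M^2$ classes $[m,\sigma]$ with uniform initial weights, and $[m,\sigma]$ passes all of its weight to $[m+\sigma,\sigma]$.

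Since $\Tau(\Lambda_T)$ includes the initial weight $M^{-2}$, a direct substitution gives $W(\Lambda_T)=1+4\log M$ for $T\geq2$. The proof of Theorem \ref{thm:general} also yields the smaller constant stated in \cite[Corollary 4]{gg2020}.

\begin{corollary}
Against every moving strategy, the conclusions of Corollary \ref{cor:tuned} hold with $W_T=1+2\log M$ and $\gamma=\sqrt{W_T/(2c)}$.
\end{corollary}
\begin{proof}
The last two sums of \eqref{eq:fine} in Appendix \ref{app:general} add up to
\begin{align*}
\frac{2\log M}{\eta_0}+\Big(\frac1{\eta_{T-1}}-\frac1{\eta_0}\Big)2\log M=\frac{2\log M}{\eta_{T-1}}.
\end{align*}
Thus $2\log M$ may replace $\log N-\log\Tau(\Lambda_T)$ in Theorem \ref{thm:general}, and hence in the results deduced from it.
\end{proof}

\section{Conclusion}\label{sec:conc}
We have derived the regret bounds of \cite{gg2020}, for the same algorithm and with the same constants, from one estimate on the normalizer of the update. Lowering the learning rate in round $t$ costs at most $\delta_t\log(|\Omega_t|e^{\eta_td_t})$, a single term that covers both the number of classes and the unknown loss range. This also explains the quantity $1+\log N$ in the tuned bound: it is the logarithm of $eN$, the trivial bound on a sum of $N$ terms that are each at most $e$.

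\begin{thebibliography}{99}

\bibitem{cesabook}
N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{littlestone1994}
N.~Littlestone and M.~K. Warmuth, ``The weighted majority algorithm,'' \emph{Information and Computation}, vol.~108, no.~2, pp.~212--261, 1994.

\bibitem{vovk1998}
V.~Vovk, ``A game of prediction with expert advice,'' \emph{Journal of Computer and System Sciences}, vol.~56, no.~2, pp.~153--173, 1998.

\bibitem{freund1997}
Y.~Freund and R.~E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{Journal of Computer and System Sciences}, vol.~55, no.~1, pp.~119--139, 1997.

\bibitem{cesa2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Machine Learning}, vol.~66, no.~2--3, pp.~321--352, 2007.

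\bibitem{herbster1998}
M.~Herbster and M.~K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol.~32, no.~2, pp.~151--178, 1998.

\bibitem{gg2020}
K.~Gokcesu and H.~Gokcesu, ``A generalized online algorithm for translation and scale invariant prediction with expert advice,'' arXiv:2009.04372, 2020.

\bibitem{gg2021}
K.~Gokcesu and H.~Gokcesu, ``Generalized translation and scale invariant online algorithm for adversarial multi-armed bandits,'' arXiv:2109.09212, 2021.

\bibitem{gg2022}
K.~Gokcesu and H.~Gokcesu, ``Second order regret bounds against generalized expert sequences under partial bandit feedback,'' arXiv:2204.06660, 2022.

\bibitem{gg2023}
K.~Gokcesu and H.~Gokcesu, ``Data dependent regret guarantees against general comparators for full or bandit feedback,'' arXiv:2303.06526, 2023.

\bibitem{cz2010}
A.~Chernov and F.~Zhdanov, ``Prediction with expert advice under discounted loss,'' in \emph{Algorithmic Learning Theory}, 2010, pp.~255--269.

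\bibitem{chernov2010}
A.~Chernov, ``On Theorem 2.3 in `Prediction, Learning, and Games' by Cesa-Bianchi and Lugosi,'' arXiv:1011.5668, 2010.

\bibitem{cgls2012}
N.~Cesa-Bianchi, P.~Gaillard, G.~Lugosi, and G.~Stoltz, ``Mirror descent meets fixed share (and feels no regret),'' in \emph{Advances in Neural Information Processing Systems}, 2012, arXiv:1202.3323.

\bibitem{balsubramani2026}
A.~Balsubramani, ``Adaptive Bayes exactly tracks information over intrinsic time,'' arXiv:2607.08789, 2026.

\bibitem{wintenberger2017}
O.~Wintenberger, ``Optimal learning with Bernstein online aggregation,'' \emph{Machine Learning}, vol.~106, no.~1, pp.~119--141, 2017, arXiv:1404.1356.

\bibitem{gsv2014}
P.~Gaillard, G.~Stoltz, and T.~van Erven, ``A second-order bound with excess losses,'' in \emph{Conference on Learning Theory}, 2014, arXiv:1402.2044.

\bibitem{auer2002}
P.~Auer, N.~Cesa-Bianchi, and C.~Gentile, ``Adaptive and self-confident on-line learning algorithms,'' \emph{Journal of Computer and System Sciences}, vol.~64, no.~1, pp.~48--75, 2002.

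\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:main}}\label{app:lemma}
We drop the index $t$ and put $K=|A|e^{\eta d}$. Since $\bar\phi-\phi(\lambda)\leq d$, we have $\sum_Ag\leq K$.

For $x\leq1$, we have $e^x-1-x=x^2\int_0^1(1-s)e^{sx}\,ds\leq cx^2$. Taking $x=-\eta\phi(\lambda)$ and then using $1+y\leq e^y$ gives
\begin{align*}
\sum_Aqg\leq\sum_\Omega qg\leq e^{\eta\bar\phi-c\eta^2v}\big(1-\eta\bar\phi+c\eta^2v\big)\leq1.
\end{align*}
As $0<r\leq1$, the weighted arithmetic-geometric mean inequality now yields
\begin{align*}
\sum_Aq^r\Big(\frac1K\Big)^{1-r}g\leq\sum_A\Big(rq+\frac{1-r}{K}\Big)g\leq r+(1-r)=1.
\end{align*}
Multiplying by $K^{1-r}$ proves the lemma.\hfill$\square$

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
For $t\leq T$, let $a_t=q_t(\lambda_t)$ and $\tau_t=\Tau(\lambda_t|\lambda_{t-1})$, so that $a_1=\tau_1$. Let $A_t=\Omega_t$ for $t<T$. For the last round, put $A_T=\{\lambda_T\}$ and $a_{T+1}=\tau_{T+1}=1$. Then, for $1\leq t\leq T$,
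\begin{align*}
a_{t+1}\geq\frac{\tau_{t+1}\,a_t^{r_t}g_t(\lambda_t)}{\sum_{\lambda\in A_t}q_t(\lambda)^{r_t}g_t(\lambda)}
\geq\frac{\tau_{t+1}\,a_t^{r_t}g_t(\lambda_t)}{\big(|A_t|e^{\eta_td_t}\big)^{1-r_t}}.
\end{align*}
The first inequality keeps one term of the numerator of \eqref{eq:q} when $t<T$, and reads $1\geq1$ when $t=T$. The second is Lemma \ref{lem:main}. In particular, every $a_t$ is positive. Taking logarithms and dividing by $\eta_t$, we get
\begin{align*}
\frac{\log a_{t+1}}{\eta_t}-\frac{\log a_t}{\eta_{t-1}}\geq{}&\bar\phi_t-\phi_t(\lambda_t)-c\eta_tv_t-(1-r_t)d_t\\
&+\frac{\log\tau_{t+1}}{\eta_t}-\delta_t\log|A_t|.
\end{align*}
Summed over $t$, the left side telescopes to $-(\log\tau_1)/\eta_0$. Hence
\begin{align}
R_T\leq{}&c\sum_{t=1}^T\eta_tv_t+\sum_{t=1}^T(1-r_t)d_t\nonumber\\
&+\sum_{t=1}^T\frac{\log(1/\tau_t)}{\eta_{t-1}}+\sum_{t=1}^{T-1}\delta_t\log|\Omega_t|.\label{eq:fine}
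\end{align}
Because the rates are nonincreasing, the third sum is at most $-\log\Tau(\Lambda_T)/\eta_{T-1}$ and the fourth is at most $(\log N)/\eta_{T-1}$.\hfill$\square$

\section{Proof of Theorem \ref{thm:tuned}}\label{app:tuned}
The rates \eqref{eq:eta} are nonincreasing and satisfy $\eta_td_t\leq1$. Keep their realized values fixed and replace each $\phi_t$ by $\phi_t-\bar\phi_t$. By \eqref{eq:q}, no $q_t$ changes. Therefore $R_T$ and $d_t$ are unchanged, and the new second moment is $v_t-\bar\phi_t^2\leq v_t$. Since $-\eta_t(\phi_{t,m}-\bar\phi_t)\leq\eta_td_t\leq1$, Theorem \ref{thm:general} applies to the centered values, and its bound holds for the original values as well.

In that bound,
\begin{align*}
(1-r_t)d_t&=\delta_t\eta_td_t\leq\delta_t,\\
\eta_tv_t&\leq\gamma\frac{V_t-V_{t-1}}{\sqrt{V_t}}\leq2\gamma\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big),
\end{align*}
where the fraction is read as $0$ if $V_t=0$. Summing over $t$ and using $\eta_T\leq\eta_{T-1}$ gives
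\begin{align*}
R_T\leq2c\gamma\sqrt{V_T}+\frac{1+\log N-\log\Tau(\Lambda_T)}{\eta_T},
\end{align*}
which is the claim, by \eqref{eq:eta}.\hfill$\square$

\end{document}
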